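# The critical depth of the deep Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the deep Hopfield network with $K$ layers of $n$ neurons and $L$ random binary patterns, and ask how deep it can be while still retrieving one pattern throughout. We work at equilibrium, at any fixed positive temperature below the Curie point, with $n,K\to\infty$. For $L\le2$, retrieval survives up to a depth exponential in $n$. For $3\le L=o(n)$, the relevant depth is $K_*=C(\beta)\,n^2/((L-2)\log L)$, with a constant that we identify. If moreover $L\to\infty$, the thresholds are sharp. A cue applied to the first layer is retrieved by almost all layers below depth $K_*$ and by almost none above it. Without a cue, the network splits into $k$ equal domains, with $k$ increasing by one at each depth $(\sqrt k+\sqrt{k+1})^2K_*$. These statements extend to extensive loads that are small enough in terms of the temperature, the accuracy and $K/K_*$. For fixed $L\ge3$ and $K$ proportional to $K_*$, the domains of the uncued network converge to the maximizer of a Brownian functional.

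## 1 Introduction

Hopfield networks are equivalent to restricted Boltzmann machines with Gaussian hidden units, so it is natural to stack them. In this way Agliari, Albanese, Alemanno and Fachechi [1] obtained the deep Hopfield network (DHN), a chain of layers with Hebbian couplings inside each layer and between consecutive layers. They computed its pressure under the replica-symmetric and one-step broken ansätze, keeping the number of layers fixed and assuming that the same pattern condenses in all of them. This leaves a basic question. How deep can the network be, if a pattern shown to the first layer is to be retrieved by the others?

The closest earlier work concerns the one-dimensional Kac–Hopfield model, whose interaction range plays the role of the layer width $n$. For $L=o(n)$ patterns, Bovier, Gayrard and Picco [2] proved that the retrieved pattern is constant on a scale of $o(n)$ interaction lengths. They argued that disorder should force it to change after about $n$ interaction lengths, by the mechanism of Imry and Ma [3], and noted that they had no proof that a change occurs.

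For a single Hopfield network with finitely many patterns, Külske [4] showed that the weights of the retrieval states are governed by the squared overlaps between patterns. Bovier and Gayrard [5] found the linear response of these states to the overlaps at small extensive load. Brownian descriptions of domains are known for chains with two phases and an explicit random field [6, 7]. A sharp "mosaic length" of a different origin appears in a one-dimensional random energy model [8].

Here we answer the question for the DHN with equal layers, at equilibrium and below the Curie temperature. First, we show that a wall between two patterns costs $Jn$, where $J$ solves a scalar variational problem that does not involve $L$. Next, we show that cross-talk acts as a random field with effective variance $v^2(L-2)$ per layer. For large $L$, the best pattern on a stretch of $s$ layers therefore gains about $v\sqrt{2s(L-2)\log L}$. This pays for one wall when $s$ equals
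$$K_*:=\frac{J^2n^2}{2v^2(L-2)\log L}.\tag{1.1}$$

Theorem 1 makes this balance exact when $L\to\infty$ and $L/n$ is small. A cue is lost at depth $K_*$, the uncued network first splits at depth $(3+2\sqrt2)K_*$, and in much deeper networks almost all domains have length close to $4K_*$. Theorem 2 gives the scaling limit for fixed $L\ge3$. Theorem 3 shows that one or two patterns are retrieved up to exponential depth.

Thus, in the layered model, the changes of pattern anticipated in [2] do occur. For fixed $L\ge3$ they occur on the scale $n^2$ rather than $n$. We make no claim about the Kac Hamiltonian itself.

## 2 The variational principle for the DHN

This section reduces the Gibbs measure to an optimization problem. We set up the model in Sec. 2.1, rewrite it in terms of the action of a path in Sec. 2.2, and carry out the reduction in Sec. 2.3.

### 2.1 Definitions

Fix $\beta>1$. Let $m_*>0$ solve $m_*=\tanh(\beta m_*)$, and set $\chi:=\beta(1-m_*^2)\in(0,1)$. Constants $C,c>0$ depend only on $\beta$, and $|\cdot|$ is the Euclidean norm.

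**Definition 1.** Layer $p\in\{1,\dots,K\}$ has neurons $\sigma_i^p=\pm1$, $i=1,\dots,n$. The pattern entries $\xi_i^{\mu,p}$, $\mu=1,\dots,L$, are independent uniform signs. Write $\xi_i^p=(\xi_i^{\mu,p})_\mu$ and
$$m^p:=\frac1n\sum_i\xi_i^p\sigma_i^p\in\mathbb R^L.$$
The *free network* has Gibbs weight
$$\exp\Big(\frac{\beta n}{8}\sum_{p=1}^{K-1}|m^p+m^{p+1}|^2\Big).$$
In the *cued network* this weight is multiplied by $\exp\big(\frac{\beta m_*}{2}\sum_i\xi_i^{1,1}\sigma_i^1\big)$. "With high probability" refers to the joint law of the patterns and of a Gibbs sample.

**Remark 1.** The free network is the DHN of [1] with $K$ equal layers, at inverse temperature $\beta K/4$ in the normalization used there. This choice keeps the local fields of order one as $K$ grows. The cue amounts to clamping an extra hidden layer at its retrieval value, see (2.2).

**Definition 2.** Let $\phi(x):=\frac\beta2x^2-\log\cosh\beta x-\phi_0$, with $\phi_0$ chosen so that $\min\phi=\phi(\pm m_*)=0$. Set
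$$\ell(x,x'):=\phi\Big(\frac{x+x'}2\Big)+\frac\beta8(x-x')^2.$$
Let $2J$ be the infimum of $\sum_p\ell(x_{p-1},x_p)$ over finite real sequences from $m_*$ to $-m_*$. Let $J_0$ be the infimum over sequences from $0$ to $m_*$. With $\psi:=\sqrt{1-\chi}$, set
$$v^2:=\frac{\beta^2m_*^4}{4\pi}\int_{-\pi}^{\pi}\Big(\frac{\cos^2(t/2)}{1-\chi\cos^2(t/2)}\Big)^2dt=\frac{\beta^2m_*^4(1+2\psi)}{4\psi^3(1+\psi)^2}.\tag{2.1}$$
For $L\ge3$, the *critical depth* $K_*$ is given by (1.1).

**Definition 3.** The *wells* are the points of $\mathcal W:=\{\pm m_*e_\mu:\mu\le L\}$, where $(e_\mu)$ is the standard basis. A *mosaic* $\pi$ consists of integers $0=t_0<\dots<t_k=K$ and wells $w_j=\pm m_*e_{\mu_j}$, $j=1,\dots,k$. The intervals $(t_{j-1},t_j]$ are its *domains*. It is *proper* if $\mu_j\ne\mu_{j+1}$ for all $j$.

A configuration *$\eta$-follows* $\pi$ if $|m^p-w_j|\le\eta$ for $p\in(t_{j-1},t_j]$, with at most $\eta K$ exceptional layers in total.

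### 2.2 Mechanical analogy

Let $\lambda(dz):=(\beta n/2\pi)^{L/2}dz$ on $\mathbb R^L$. The Gibbs measure is the $\sigma$-marginal of the measure proportional to
$$\exp\Big(-\frac{\beta n}2\sum_{p=1}^{K-1}|z_p|^2+\beta n\sum_{p=1}^Km^p\cdot\frac{z_{p-1}+z_p}2\Big)\prod_{p=1}^{K-1}\lambda(dz_p).\tag{2.2}$$
Here $z_K=0$, while $z_0=0$ in the free case and $z_0=m_*e_1$ in the cued case.

Given $z$, the spins are independent. Given $\sigma$, the vector $z_p$ is Gaussian with mean $(m^p+m^{p+1})/2$ and covariance $I/(\beta n)$. The $z$-marginal has density $Z^{-1}\exp(-n\sum_{p=1}^K\ell_p(z_{p-1},z_p))$, where
$$\ell_p(z,z'):=\frac\beta4(|z|^2+|z'|^2)-\frac1n\sum_i\log\cosh\Big(\beta\xi_i^p\cdot\frac{z+z'}2\Big)-\phi_0.$$

We regard $p$ as time and $\ell_p$ as a random Lagrangian. Its mean is
$$\bar\ell(z,z')=\mathbb E\,\ell(\xi\cdot z,\xi\cdot z'),\qquad\xi\text{ uniform on }\{\pm1\}^L.\tag{2.3}$$
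The *action* of a path is the sum of $\bar\ell$ over its steps. For wells $w,w'$ put $d(w,w'):=2\,\mathbb P(\xi\cdot w\ne\xi\cdot w')$. This is $0$ if $w'=w$, $2$ if $w'=-w$, and $1$ otherwise.

Throughout, $\delta>0$ is smaller than a suitable constant depending on $\beta$. Choose $T=T(\delta)$ so that both infima in Definition 2 are attained within $\delta$ by sequences of exactly $T$ steps. This is possible because resting at $\pm m_*$ costs nothing. Set $\epsilon:=\min(\delta^7,\delta/T)$, and let $O_w$ be the closed ball of radius $\delta$ around $w$.

**Lemma 1.** The following hold for every $L\ge1$.

(i) We have
$$c\min_{w\in\mathcal W}\big(|z-w|^2+|z'-w|^2\big)\le\bar\ell(z,z')\le\frac\beta4\min_{w\in\mathcal W}\big(|z-w|^2+|z'-w|^2\big).$$
Moving $z,z'$ by at most $\rho\le1$ changes $\bar\ell$ by at most $C\rho(1+\bar\ell)$.

(ii) $J>0$. Every path from $w$ to $w'$ has action at least $Jd(w,w')$, and some path of $T$ steps has action at most $Jd(w,w')+\delta$. The same holds for paths between $0$ and $w$, with $J_0$ in place of $Jd(w,w')$.

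*Proof.* (i) Put $u=(z+z')/2$ and $Y=\xi\cdot u$. Then
$$\bar\ell=\mathbb E\phi(Y)+\tfrac\beta8|z-z'|^2,\qquad|z-w|^2+|z'-w|^2=2|u-w|^2+\tfrac12|z-z'|^2.$$
The upper bound follows from $\phi''\le\beta$ and $\xi\cdot w=\pm m_*$.

Since $\phi(x)\ge c(|x|-m_*)^2$, the lower bound reduces to $\||Y|-m_*\|_2\ge c\operatorname{dist}(u,\mathcal W)$, a form of the theorem of Friedgut, Kalai and Naor [9]. For $|u|\ge2$ it follows from $\||Y|-m_*\|_2\ge|u|-m_*$. For $|u|\le2$, Cauchy–Schwarz gives
$$3\||Y|-m_*\|_2\ge\|Y^2-m_*^2\|_1\ge e^{-2}\|Y^2-m_*^2\|_2,$$
where the last inequality holds for all polynomials of degree two in independent signs [10, Thm 9.22]. Now compare
$$\|Y^2-m_*^2\|_2^2\ge(|u|^2-m_*^2)^2+2|u|^2(|u|^2-|u|_\infty^2)$$
with $\operatorname{dist}(u,\mathcal W)^2=(|u|-m_*)^2+2m_*(|u|-|u|_\infty)$. For $|u|\ge m_*/2$ the comparison is term by term. For $|u|<m_*/2$ the first term alone suffices.

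The last claim follows from $|\nabla\bar\ell|\le C(1+|z|+|z'|)$ and $1+|z|^2+|z'|^2\le C(1+\bar\ell)$.

(ii) A scalar sequence from $m_*$ to $-m_*$ has a step with $x\ge0>x'$. By (i) this step costs at least $cm_*^2$, so $J>0$. The lower bounds follow from (2.3), applied to the scalar sequence $\xi\cdot z_p$ for each $\xi$.

For the upper bounds, take a nearly optimal scalar sequence $(x_p)$ and set
$$z_p=\frac{w+w'}2+\frac{x_p}{m_*}\frac{w-w'}2.$$
Then $\xi\cdot z_p$ rests at $\pm m_*$ if $\xi\cdot w=\xi\cdot w'$, and equals $\pm x_p$ otherwise. For paths from $0$ to $w$, use $z_p=x_pw/m_*$. ∎

**Lemma 2.** There are $\alpha_\delta\in(0,\epsilon^2]$ and $c_\delta\in(0,\epsilon/4]$ such that, for $L\le\alpha_\delta n$ and $n$ large, each layer satisfies the following with probability at least $1-e^{-2c_\delta n}$.

- (G1) $\|A_p-I\|\le\epsilon$, where $A_p:=\frac1n\sum_i\xi_i^p(\xi_i^p)^{\mathsf T}$.
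- (G2) $|\ell_p-\bar\ell|\le\epsilon(1+\bar\ell)$ everywhere.
- (G3) $\frac1n\sum_i\min\{(\xi_i^p\cdot y)^2,(\xi_i^p\cdot y)^4\}\le4\delta^2|y|^2$ whenever $|y|\le\delta$.

*Proof.* (G1) is the standard sample covariance bound [11, Thm 4.6.1].

On (G1), $\ell_p-\bar\ell$ is a $C$-Lipschitz function of $u=(z+z')/2$ that vanishes at $0$. Hence (G2) is automatic for $|u|\ge C/\epsilon$. On the remaining ball it suffices to have $|\ell_p-\bar\ell|\le\epsilon/2$ on a net of mesh $c\epsilon$.

In (G3), the left side divided by $|y|^2$ is nondecreasing along rays, so we may take $|y|=\delta$. There its mean is at most $3\delta^4$, and on (G1) its square root is $C$-Lipschitz. It therefore suffices to bound it by $\frac72\delta^4$ on a net of mesh $c\delta^2$.

Both nets have at most $C(\delta)^L$ points. By Bernstein's inequality, each point fails with probability at most $2e^{-c(\delta)n}$. A union bound concludes when $\alpha_\delta$ is small. ∎

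Unless stated otherwise, we assume from now on that $L\le\alpha_\delta n$, that $K\le e^{c_\delta n}$, and that $n,K$ are large in terms of $\delta$. Let $\Omega$ be the event that all layers satisfy (G1)–(G3), so that $\mathbb P(\Omega^c)\le e^{-c_\delta n}$.

A ball of radius $\rho$ has $\lambda$-measure $(\beta n\rho^2/2)^{L/2}/\Gamma(L/2+1)$. After decreasing $\alpha_\delta$ we thus have, for $\epsilon\le\rho\le1$,
$$1\le\lambda(|z|\le\rho)\le e^{\epsilon n},\qquad\int e^{-c\delta n\operatorname{dist}(z,\mathcal W)^2}\lambda(dz)\le2L(C/\delta)^{L/2}\le e^{\epsilon n}.\tag{2.4}$$

**Definition 4.** For $0\le a<b\le K$ and $w=\pm m_*e_\mu$, set $z_a=z_b=w$ and
$$F_\mu(a,b):=\log\int_{O_w^{\,b-a-1}}\exp\Big(-n\sum_{p=a+1}^b\ell_p(z_{p-1},z_p)\Big)\prod_{a<p<b}\lambda(dz_p).$$
This does not depend on the sign of $w$. Set $F_\mu(a,a):=0$. Let $f:=\mathbb EF_1$ if $L\ge3$, and $f:=F_1$ if $L\le2$. The *random field* is
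$$X_\mu(a,b):=\frac{F_\mu(a,b)-f(a,b)}{Jn}.$$

**Lemma 3.** On $\Omega$, for $a\le t\le b$,
$$-C\epsilon n\le F_\mu(a,b)-F_\mu(a,t)-F_\mu(t,b)\le C\delta^2n,\qquad|F_\mu(a,b)|\le C\epsilon n(b-a).$$
Moreover $f/n$ and $X_\mu$ are additive up to an error $C\delta^2$ per cut.

*Proof.* Let $a<t<b$. Freezing $z_t=w$ in the integral for $F_\mu(a,b)$ gives $F_\mu(a,t)+F_\mu(t,b)$. By Lemma 1(i) and (G2), moving $z_t$ within $O_w$ changes $\ell_t+\ell_{t+1}$ by at most $C\delta^2$. The change is at most $C\epsilon$ if $|z_t-w|\le\epsilon$. Integrating over these two balls and using (2.4) proves the first claim.

Since $F_\mu(a,a+1)=0$, iteration gives the lower bound on $F_\mu$. The upper bound follows from $\ell_p\ge-\epsilon$ and (2.4).

Outside $\Omega$ we still have $|\ell_p|\le C\sqrt L$ on $O_w^2$, so the error per cut is at most $Cn\sqrt L$. Taking expectations proves the claim for $f$, and hence for $X_\mu$. ∎

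### 2.3 Reduction to mosaics

**Definition 5.** The *wall count* of a mosaic is $D(\pi):=\sum_{j<k}d(w_j,w_{j+1})$, to which we add $d(m_*e_1,w_1)$ in the cued case. Its *score* is
$$\mathcal S(\pi):=X(\pi)-D(\pi),\qquad X(\pi):=\sum_jX_{\mu_j}(t_{j-1},t_j).$$

**Proposition 1.** Let $M\ge1$. Fix patterns in $\Omega$ such that
$$|X_\mu(a,b)|\le\tfrac12+M(b-a)/K\quad\text{for all }\mu,a,b.\tag{2.5}$$
Let $\pi'$ be a mosaic with at most $M$ domains, each of length at least $3T$. Then, with Gibbs probability at least $1-e^{-\epsilon n}$, there is a mosaic $\pi$ such that:

(i) $k\le CM$, and $w_j\ne w_{j+1}$ for all $j$;

(ii) $|m^p-w_j|\le C\delta$ on the $j$-th domain, with at most $CM\delta^{-6}$ exceptional layers in total;

(iii) $\mathcal S(\pi)\ge\mathcal S(\pi')-CM\delta$.

The same holds for (2.2) with arbitrary boundary values $|z_0|,|z_K|\le2$. In that case we use the score of the free network, and (iii) has an additional error $C_0=C_0(\beta)$.

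*Proof.* Let $J_\partial$ equal $2J_0$, $J_0$ or $0$ for free, cued or arbitrary boundary values. Write $F(\pi)=\sum_jF_{\mu_j}(t_{j-1},t_j)$. By Lemma 3,
$$|F(\pi)-f(0,K)-JnX(\pi)|\le C\delta^2nk.\tag{2.6}$$

*Step 1: lower bound on $Z$.* Place the paths of Lemma 1(ii) on the first $T$ steps of the chain and on the last $T$ steps of each domain of $\pi'$, so as to join $z_0,w_1',w_2',\dots,z_K$ in this order. Confine the variables along these paths to within $\epsilon$ of them. Confine the remaining variables of the $j$-th domain to $O_{w_j'}$.

Along each path, the sum of the $\ell_p$ exceeds the optimal action by at most $\delta+C\epsilon T\le C\delta$. By Lemma 3, the rest of the $j$-th domain contributes at least $F_{\mu_j'}(t_{j-1}',t_j')-C\delta n$ to the logarithm of the integral. With (2.4) and (2.6), this gives
$$\log Z\ge f(0,K)+n\big(J\mathcal S(\pi')-J_\partial-CM\delta\big).\tag{2.7}$$
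Arbitrary boundary values can be joined to the wells in one step, which lowers the right side by at most $Cn$.

*Step 2: contours.* Call a site $p$ an *anchor* if $p\in\{0,K\}$ or $\operatorname{dist}(z_p,\mathcal W)\le\delta^3$. An interval $[a,b]$ between consecutive anchors is *quiet* if $0<a$, $b<K$ and $z_a,\dots,z_b$ lie in one ball $O_w$. Otherwise it is a *contour*.

List the contours as $[a_j,b_j]$, $j=0,\dots,r$, so that $a_0=0$ and $b_r=K$. On each stretch $[b_{j-1},a_j]$ the path stays in one ball $O_{\omega_j}$. The contours and the wells $\omega_j$ form the *skeleton* of $z$. Let $\Lambda\ge r+1$ be the total number of steps in the contours, and let $E$ be their total action.

Assign $\omega_j$ to the layers in $(a_{j-1},a_j]$ and $\omega_r$ to those in $(a_r,K]$. Merging equal neighbours gives a mosaic $\pi$. If $r=0$, let $\pi$ have one domain, with well $m_*e_1$.

A contour with $0<j<r$ contains a step leaving a ball $O_w$, so its action is at least $c\delta^2$. Every contour step, apart from the first and last steps of the chain, either has an endpoint that is not an anchor or joins anchors of different wells. Its action is therefore at least $c\delta^6$. Consequently
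$$r\le1+C\delta^{-2}E,\qquad\Lambda\le2+C\delta^{-6}E,\qquad\delta^3r+\epsilon\Lambda\le C\delta(1+E).\tag{2.8}$$

Move the endpoints of the contours, other than $0$ and $K$, onto their wells. This changes $E$ by at most $C\delta^3(r+1+E)$. Lemma 1(ii) then yields
$$JD(\pi)+J_\partial\le E+C\delta(1+E).\tag{2.9}$$
For $r=0$ this holds because $\Lambda=K$ is large. In particular $k\le D(\pi)+1\le C(1+E)$.

*Step 3: upper bound.* Fix the skeleton and the values of $z$ on the contours, and integrate over the other sites. The stretches contribute at most
$$\exp\Big(\sum_jF_{\omega_j}(b_{j-1},a_j)+C\delta^3nr\Big)\le\exp\big(F(\pi)+C\delta^3nr+C\epsilon n\Lambda\big).$$
Here $F_{\pm m_*e_\mu}:=F_\mu$. The inequality uses only the lower bounds of Lemma 3, to glue stretches and contours into domains.

By (G2), the contour steps contribute at most $\exp(-nE+\epsilon n(\Lambda+E))$. In view of (2.6) and (2.8), there is $C_1=C_1(\beta)$ such that the product of the two contributions is at most
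$$e^{f(0,K)+n\Psi}\,e^{-\delta nE-4\epsilon n\Lambda},\qquad\Psi:=JX(\pi)-E+C_1\delta(1+E).$$

There are at most $2\Lambda$ contour sites, and $E\ge c\sum\operatorname{dist}(z_p,\mathcal W)^2$, with the sum over those sites. By (2.4), the integral of $e^{-\delta nE}$ over them is at most $e^{2\epsilon n\Lambda}$. The number of skeletons with a given $\Lambda$ is at most $(4L(K+1)^2)^\Lambda\le e^{\epsilon n\Lambda}$.

Summing over $\Lambda\ge1$, the unnormalized weight of $\{\Psi\le x\}$ is at most $e^{f(0,K)+nx}$. By (2.7), with Gibbs probability at least $1-e^{-\delta n}$,
$$\Psi\ge J\mathcal S(\pi')-J_\partial-CM\delta,\tag{2.10}$$
with a further $-C$ for arbitrary boundary values.

*Step 4: conclusion.* Condition (2.5) gives $\mathcal S(\pi')\ge-CM$ and $X(\pi)\le(D(\pi)+1)/2+M$. With (2.9), the latter bound implies $\Psi\le CM-E/4$. Hence (2.10) forces $E\le CM$. This proves (i) and $\Lambda\le CM\delta^{-6}$. Inserting (2.9) in (2.10) proves (iii).

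Finally, consider a layer $p$ that is not a contour step. Then $u=(z_{p-1}+z_p)/2$ lies in $O_w$, where $w$ is the well assigned by $\pi$. Given $z$, the mean of $m^p$ is $\frac1n\sum_i\xi_i^p\tanh(\beta\xi_i^p\cdot u)$. By (G1) this is $C$-Lipschitz in $u$, and it equals $A_pw$ at $u=w$. It is therefore within $C\delta$ of $w$.

By Hoeffding's inequality on a $\frac12$-net of the sphere, $m^p$ deviates from its mean by more than $\delta$ with probability at most $5^Le^{-c\delta^2n}$. A union bound over $p$ proves (ii). ∎

## 3 The critical depth for the DHN

It remains to identify the random field and to maximize the score. We do the former in Sec. 3.1. We then treat a growing number of patterns in Sec. 3.2 and a fixed number in Sec. 3.3.

### 3.1 Cross-talk as a random field

In this subsection $L\ge3$ and $K/K_*\to\tau<\infty$. Set $q:=4\log L$, so that $4\le q\le4L$ and $L^{1/q}\le2$. We use two standard inequalities.

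- For a function $\Phi$ of independent uniform signs, let $\partial\Phi$ be the vector of half-differences $\frac12(\Phi|_{+1}-\Phi|_{-1})$ in each variable. Then $\|\Phi-\mathbb E\Phi\|_q\le C\sqrt q\,\||\partial\Phi|\|_q$ [12, Thm 2].
- (Hanson–Wright [13].) If $\theta$ has independent, centred, uniformly sub-Gaussian entries, then $\|\theta\cdot A\theta-\mathbb E\,\theta\cdot A\theta\|_{q'}\le C(\sqrt{q'}\|A\|_{\rm HS}+q'\|A\|)$ for all $q'\ge1$.

**Definition 6.** Let $\theta_p^{\mu\nu}:=n^{-1/2}\sum_i\xi_i^{\mu,p}\xi_i^{\nu,p}$. Given $a<b$, let $S$ map $(y_p)_{a<p<b}$ to $\big(\frac{y_{p-1}+y_p}2\big)_{a<p\le b}$, with $y_a=y_b=0$. Note that $\|S\|\le1$. Set
$$G:=S(I-\chi S^{\mathsf T}S)^{-1}S^{\mathsf T},\qquad Q_\mu(a,b):=\frac{\beta m_*^2}2\sum_{\nu\ne\mu}\theta^{\mu\nu}\cdot G\theta^{\mu\nu}.$$

The form $Q_\mu$ is what a second-order expansion of $F_\mu$ suggests. A direct bound on the remainder, summed over $K_*$ layers, would far exceed the cost of a wall. However, its mean is the same for all patterns, so only its fluctuations need to be controlled.

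**Lemma 4.** With $s=b-a$, the variables $F=F_\mu(a,b)$ and $Q=Q_\mu(a,b)$ satisfy
$$\|F-Q-\mathbb E(F-Q)\|_q\le C\delta\sqrt{qsL},\qquad\|F-\mathbb EF\|_q\le C\sqrt{qsL}.$$
In particular,
$$\big\|\max_\mu|X_\mu(a,b)|\big\|_q\le C\sqrt{s/K_*}.\tag{3.1}$$

*Proof.* Take $\mu=1$ and $s\ge2$, since $F=Q=0$ for $s=1$. Neither $F$, $Q$ nor $\Omega$ changes under $\xi_i^p\mapsto-\xi_i^p$, so we may assume $\xi_i^{1,p}=1$. Write
$$z_p=m_*e_1+y_p,\quad\bar y=Sy,\quad h_p=(A_p-I)e_1,\quad H=sL/n+|h|^2.$$
Then $Q=\frac12\beta m_*^2n\,h\cdot Gh$. Let $U=\sum_{a<p\le b}\ell_p$, and let $\langle\cdot\rangle$ be the probability measure proportional to $e^{-nU}$ on the product of balls. We first work on $\Omega$.

*Linear response.* We have $\tanh\beta(m_*+x)=m_*+\chi x+O(\min(|x|,x^2))$. Together with (G1) and (G3), this gives
$$\beta^{-1}\nabla U=(I-\chi S^{\mathsf T}S)y-m_*S^{\mathsf T}h-S^{\mathsf T}R,\qquad|R_p|\le C\delta|\bar y_p|.\tag{3.2}$$
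Let $n\zeta_p$ be the integral of the density of $y_p$ over the sphere $|y_p|=\delta$. The divergence theorem gives
$$\langle y_p\cdot\nabla_pU\rangle+\delta\zeta_p=L/n,\qquad|\langle\nabla_pU\rangle|\le\zeta_p.$$
Put $\rho_p=\langle|y_p|^2\rangle^{1/2}$. Since $\chi+C\delta\le(1+\chi)/2$, we obtain
$$\frac{\delta\zeta_p}\beta+\rho_p^2\le\frac Ln+\rho_p\frac{|h_p|+|h_{p+1}|}2+\frac{1+\chi}2\,\rho_p\,\frac{\rho_{p-1}+2\rho_p+\rho_{p+1}}4.$$

Recall that $|h_p|\le\epsilon$ and $L/n\le\epsilon^2$. Evaluating the inequality where $\rho_p$ is largest gives $\rho_p\le C\epsilon$ for all $p$, and then $\zeta_p\le C\epsilon^2/\delta$. Summing it over $p$ gives $\sum\rho_p^2+\delta\sum\zeta_p\le CH$. Hence $\sum\zeta_p^2\le C\delta^2H$. Averaging (3.2) and inverting $I-\chi S^{\mathsf T}S$, we conclude that
$$|\langle\bar y\rangle-m_*Gh|^2\le C\delta^2H.\tag{3.3}$$

*Discrete derivatives.* Flipping $\xi_i^{\nu,p}$, with $\nu\ne1$, changes $F$ by
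$$\log\big\langle\cosh(2\beta\bar y_p^\nu)-\xi_i^{\nu,p}\sinh(2\beta\bar y_p^\nu)\tanh\beta(m_*+\xi_i^p\cdot\bar y_p)\big\rangle.$$
Since $|\bar y_p^\nu|\le\delta$, it follows that
$$\partial_{pi\nu}F=\beta m_*\langle\bar y_p^\nu\rangle+O\big(\langle|\bar y_p^\nu|\,|\xi_i^p\cdot\bar y_p|\rangle+\langle(\bar y_p^\nu)^2\rangle\big).$$
By Cauchy–Schwarz and (G1), the squared errors summed over $i,\nu$ are at most
$$Cn\langle|\bar y_p|^2\rangle^2\le Cn\epsilon^2\langle|\bar y_p|^2\rangle.$$
Also $\partial_{pi\nu}Q=\beta m_*^2(Gh)_p^\nu+O(1/n)$. With (3.3), we get on $\Omega$
$$|\partial(F-Q)|^2\le C\delta^2nH,\qquad|\partial Q|^2\le CnH.$$

*Moments.* Outside $\Omega$, both squared norms are at most $CnsL$. This contribution is negligible, because $\sqrt n\,\mathbb P(\Omega^c)^{1/q}\to0$. Next,
$$nH=sL+\sum_p\sum_{\nu\ne1}(\theta_p^{1\nu})^2,$$
and the variables $\theta_p^{1\nu}$ are independent. Hanson–Wright gives $\|nH\|_q\le CsL$. The moment inequality from [12] now proves the first two claims. A maximum over $L$ variables costs a factor $L^{1/q}\le2$, which gives (3.1). ∎

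**Lemma 5.** Let $\gamma\in(0,1)$. There is $N_0(\beta,\gamma,\tau)$ such that, for fixed $N\ge N_0$ and $\delta\le c\gamma$, with probability at least $1-\gamma^q-3N\,\mathbb P(\Omega^c)$,
$$|X_\mu(a,b)|\le\gamma\quad\text{for all }\mu\text{ and all }a\le b\le a+2K/N.$$

*Proof.* We use Ottaviani's argument. Write $X^*=\max_\mu|X_\mu|$. Every interval in question lies in one of $N$ fixed intervals of length at most $5K/N$. Let $[a',b']$ be one of them. By (3.1), each of its subintervals satisfies
$$\mathbb P(X^*>\gamma/10)\le\kappa:=\big(C\gamma^{-1}\sqrt{(\tau+1)/N}\big)^q.$$
Since $q\ge4$, we have $2N\kappa\le\gamma^q$ for $N$ large.

Let $t$ be the first index in $[a',b']$ with $X^*(a',t)>\gamma/3$, if there is one. The event $\{t=j\}$ is independent of $X^*(j,b')$. If also $X^*(t,b')\le\gamma/10$ and $\Omega$ holds, Lemma 3 gives $X^*(a',b')>\gamma/10$. Thus $t$ exists with probability at most $2\kappa+2\mathbb P(\Omega^c)$.

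If $t$ does not exist and $\Omega$ holds, then $X^*\le2\gamma/3+C\delta^2\le\gamma$ on all subintervals. A union bound concludes. ∎

**Lemma 6.** Let $\tau>0$ and $0\le x<x'\le1$, and put $a=\lfloor xK\rfloor$, $b=\lfloor x'K\rfloor$. Cut the chain into consecutive blocks of $\Delta=\lfloor\sqrt n\rfloor$ layers. There are i.i.d. centred vectors $V^j\in\mathbb R^L$, one for each block and not depending on $\delta,x,x'$, such that
$$\mathbb Ee^{|V_\mu^j|/C}\le2,\qquad\mathbb EV_\mu^jV_\nu^j=v_n^2\Big(\mathbf 1_{\mu=\nu}+\frac1{L-2}\Big),\qquad v_n\to v.$$
Moreover, the sum $Y:=\frac{\sqrt{(L-2)\Delta}}{Jn}\sum_jV^j$ over the blocks contained in $(a,b]$ satisfies
$$\big\|\max_\mu|X_\mu(a,b)-Y_\mu|\big\|_q\le C\delta\sqrt\tau+o(1),\tag{3.4}$$
where the $o(1)$ does not depend on $\delta$.

*Proof.* Let $P$ be the tridiagonal matrix on $\mathbb Z$ with entries $(\frac14,\frac12,\frac14)$, and let $\Gamma=\sum_{i\ge0}\chi^iP^{i+1}$. Then $0\le\Gamma_{pp'}\le C\chi^{|p-p'|}$.

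We have $G=\sum_{i\ge0}\chi^i(SS^{\mathsf T})^{i+1}$. The matrix $SS^{\mathsf T}$ is the restriction of $P$ to $(a,b]$, with its first and last diagonal entries lowered to $\frac14$. Hence row $p$ of $\Gamma-G$ has $\ell^1$-norm at most $C\chi^{\operatorname{dist}(p,\{a,b\})}$.

Let $\Gamma^j$ be the restriction of $\Gamma$ to block $j$, and let $\Gamma'$ be the direct sum of the $\Gamma^j$ over the blocks in $(a,b]$. The bounds above give
$$\|G-\Gamma'\|_{\rm HS}^2\le C(\Delta+K/\Delta),\qquad\|G-\Gamma'\|\le C.$$
By Hanson–Wright, replacing $G$ by $\Gamma'$ changes $(Q_\mu-\mathbb EQ_\mu)/n$ in $q$-norm by at most
$$C\sqrt{(\Delta+K/\Delta)/K_*}+Cq/n.$$
This tends to $0$, because $K_*\ge cn/\log n$. Together with Lemma 4, this proves (3.4) for
$$V_\mu^j:=\frac{\beta m_*^2}{2\sqrt{(L-2)\Delta}}\sum_{\nu\ne\mu}\big(\theta^{\mu\nu}\cdot\Gamma^j\theta^{\mu\nu}-\operatorname{tr}\Gamma^j\big).$$
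The exponential moment bound also follows from Hanson–Wright.

Two sequences $\theta^{\mu\nu}$ and $\theta^{\mu'\nu'}$ are independent unless $\{\mu,\nu\}=\{\mu',\nu'\}$. So the variance of $V_\mu^j$ has $L-1$ equal terms, and the covariance of two different coordinates has one. This gives the stated covariance, with
$$v_n^2=\frac{\beta^2m_*^4}{4\Delta}\Big(2\|\Gamma^j\|_{\rm HS}^2-\frac{2\Delta}n\Gamma_{00}^2\Big)\longrightarrow\frac{\beta^2m_*^4}2\sum_p\Gamma_{0p}^2.$$
Since $P$ has symbol $\cos^2(t/2)$, Parseval's identity identifies the limit with (2.1). ∎

**Remark 2.** By (1.1), the vector $Y$ has the same covariance as
$$(1+o(1))\sqrt{\frac{\tau(x'-x)}{2\log L}}\Big(\mathcal N_\mu+\frac{\mathcal N_0}{\sqrt{L-2}}\Big)_{\mu\le L},\tag{3.5}$$
where $\mathcal N_0,\dots,\mathcal N_L$ are independent standard Gaussians.

### 3.2 Solution for many patterns

We use the following case of the central limit theorem of Chernozhukov, Chetverikov and Kato [14, Prop. 2.1]. Consider $N$ i.i.d. centred vectors in $\mathbb R^L$ whose coordinates have variance at least $c$ and satisfy $\mathbb Ee^{|V_\mu|/C}\le2$. Their sum and the Gaussian vector with the same covariance give every box the same probability, up to an error $C'(\log^7(LN)/N)^{1/6}$.

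**Proposition 2.** Let $L\to\infty$, $K/K_*\to\tau<\infty$ and $\gamma\in(0,\frac14]$. If $\delta$ is small in terms of $\beta,\tau,\gamma$, then with probability tending to one, for all $a\le b$,
$$\Big|\max_\mu\big(\pm X_\mu(a,b)\big)-\sqrt{\tau(b-a)/K}\Big|\le\gamma,\qquad|X_1(a,b)|\le\gamma.$$
In particular, (2.5) holds with $M=\tau+1$.

*Proof.* Apply Lemma 5 with $\gamma/10$, taking $N$ so large that also $\sqrt{2\tau/N}\le\gamma/10$. By Lemma 3, rounding $a,b$ down to the grid $\{\lfloor iK/N\rfloor\}$ changes each $X_\mu(a,b)$ by at most $3\gamma/10$. It therefore suffices to prove the claim, with error $\gamma/2$, for each of the finitely many grid intervals.

For $\tau=0$ this follows from (3.1). For $\tau>0$, (3.4) and Markov's inequality give $\max_\mu|X_\mu-Y_\mu|\le\gamma/10$ with probability at least $1-2^{-q}$, provided $\delta$ is small.

The maximum of the Gaussian vector (3.5), and that of its negative, converge in probability to $\sqrt{\tau(x'-x)}$. The number of blocks is at least of order $\sqrt n/\log n$, so [14] gives the same limits for $Y$. Also $\operatorname{Var}Y_1\to0$.

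The last claim follows from $\sqrt l\le\frac14+l$. ∎

Set $\tau_0:=0$ and $\tau_k:=(\sqrt k+\sqrt{k+1})^2$ for $k\ge1$.

**Theorem 1.** Let $\beta>1$, $\eta\in(0,1)$ and $\tau\in[0,\infty]$. There is $\alpha_0=\alpha_0(\beta,\eta,\tau)>0$ with the following property. If $n,K,L\to\infty$ with $L\le\alpha_0n$ and $K/K_*\to\tau$, then the statements below hold with high probability. No upper bound on $K$ is required when $\tau=\infty$.

(a) *Cued network.* If $\tau<1$, all but $\eta K$ layers satisfy $|m^p-m_*e_1|\le\eta$. If $\tau>1$, all but $\eta K$ layers satisfy $|m^p\cdot e_1|\le\eta$.

(b) *Free network, $\tau<\infty$.* Suppose that $\tau_{k-1}<\tau<\tau_k$, or that $\tau=0$ and $k=1$. Then the configuration $\eta$-follows a proper mosaic with exactly $k$ domains and with $|t_j/K-j/k|\le\eta$ for all $j$.

(c) *Either network, $\tau=\infty$.* The configuration $\eta$-follows a proper mosaic in which the domains of length outside $[(4-\eta)K_*,(4+\eta)K_*]$ make up at most a fraction $\eta$ of all domains and cover at most $\eta K$ layers.

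In particular, if $L\to\infty$ and $L=o(n)$, these statements hold for all $\eta$ and $\tau$.

*Proof.* Suppose first that $\tau<\infty$. Let $g(k)=\sqrt{k\tau}-k+1$ and $g_*=\max_{k\ge1}g(k)$. Since
$$g(k+1)-g(k)=\sqrt{\tau/\tau_k}-1,$$
the maximum is attained at some $k'\le\tau+1$. Under the hypothesis of (b), it is attained only at the $k$ named there.

Work on $\Omega$ and on the event of Proposition 2. Cut the chain into $k'$ equal parts, up to rounding, and give each part its best pattern with the sign $+$. Up to an error $k'\gamma+o(1)$, this mosaic has score at least $g_*$ in the free case and at least $g_*-1$ in the cued case. In the cued case, the constant mosaic $m_*e_1$ has score at least $-\gamma$.

Apply Proposition 1 with $M=\tau+1$ and the better of these competitors. Bound $X(\pi)$ from above by Proposition 2. Let $\kappa>0$, and take $\gamma$ and then $\delta$ small enough, with $\alpha_0=\alpha_\delta$. With high probability the configuration then $\kappa$-follows a mosaic $\pi$ with $w_j\ne w_{j+1}$ and
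$$\sum_{j:\mu_j\ne1}\sqrt{l_j}-D(\pi)\ \ge\ \begin{cases}g_*-\kappa&\text{(free)},\\ \max(0,g_*-1)-\kappa&\text{(cued)},\end{cases}\tag{3.6}$$
where $l_j=\tau(t_j-t_{j-1})/K$. We take $\kappa$ small in terms of $\eta$ and $\tau$.

*Proof of (b).* If $\pi$ has $k$ domains, then $\sum\sqrt{l_j}\le\sqrt{k\tau}$ and $D(\pi)\ge k-1$. So (3.6) forces $k$ to be the maximizer of $g$. It also forces $D(\pi)=k-1$, which means that $\pi$ is proper. Finally, it forces near equality in the Cauchy–Schwarz inequality, so the domains have nearly equal lengths.

*Proof of (a) for $\tau<\infty$.* Let $k_1$ be the number of domains with $\mu_j\ne1$. Each of them is entered through a wall, so $k_1\le D:=D(\pi)$.

If $\tau<1$ and $D\ge1$, the left side of (3.6) is at most $\sqrt{D\tau}-D\le\sqrt\tau-1$, a contradiction. Hence $D=0$, and $\pi$ is the constant mosaic $m_*e_1$.

If $\tau>1$, then $g_*-1\ge\sqrt\tau-1>0$, so $k_1\ge1$. Let $x$ be the fraction of layers to which $\pi$ assigns pattern $1$. The left side of (3.6) is at most
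$$\sqrt{k_1\tau(1-x)}-k_1\le g_*-1-x/2.$$
Thus $x\le2\kappa$.

*Proof of (c), and of (a) for $\tau=\infty$.* Fix $\tau'=4k'$, with $k'$ a large integer. Cut the chain into windows of $\lceil\tau'K_*\rceil$ layers, which leaves $o(K)$ layers over. Given the values of $z$ at its two ends, a window has the law (2.2) with those boundary values.

These values have norm at most $2$ with probability tending to one, uniformly over windows. Indeed, (G1) for the adjacent layers gives $|m^p|\le\sqrt2$, and the Gaussian part of $z_p$ has norm at most $\sqrt{\alpha_0}+o(1)$ with high probability.

In each window, repeat the argument above with $\tau'$ in place of $\tau$, using the last part of Proposition 1. Since now $g(k')=\tau'/4+1$, we obtain a mosaic of the window with
$$\sum_{j:\mu_j\ne1}\sqrt{l_j}-D(\pi)\ge\tau'/4-C_0.$$
As $\sum l_j=\tau'$, this can be rewritten as
$$\sum_j\Big(\frac{\sqrt{l_j}}2-1\Big)^2+\sum_{j:\mu_j=1}\sqrt{l_j}+\big(D(\pi)-k+1\big)\le C_0+1.\tag{3.7}$$
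All terms on the left are nonnegative, and $C_0$ does not depend on $\tau'$. In particular, every $l_j$ is at most $C$.

Call a domain *irregular* if $|l_j-4|>\eta/2$, if it carries pattern $1$, if it carries the same pattern as a neighbour, or if it touches an end of its window. By (3.7), a window has at most $C/\eta^2$ irregular domains. They make up a fraction at most $C/(\eta^2\tau')$ of the window, both in number and in length.

By Markov's inequality, the windows where this description fails are a vanishing fraction of all windows. Count each of them, and the leftover layers, as one irregular domain. Concatenate the mosaics, and relabel the irregular domains one at a time so that each carries a pattern different from those of its neighbours. Treat all their layers as exceptional. For $\tau'$ large, the resulting proper mosaic proves both claims. ∎

### 3.3 Solution for finitely many patterns

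**Definition 7.** Let $L\ge3$ and $\tau\ge0$, and let $B_1,\dots,B_L$ be independent standard Brownian motions. A *profile* consists of points $0=x_0\le\dots\le x_k=1$ and labels $\mu_1,\dots,\mu_k$. It is *reduced* if the points are distinct and consecutive labels differ. Its value is
$$\mathcal B:=\sqrt{\frac\tau{2\log L}}\sum_{j=1}^k\big(B_{\mu_j}(x_j)-B_{\mu_j}(x_{j-1})\big)-(k-1).$$

**Lemma 7.** Almost surely $\mathcal B$ has a unique maximizer $(\hat k,\hat x,\hat\mu)$, and it is reduced. Every maximizing sequence eventually has $k=\hat k$ and $\mu=\hat\mu$, and its points converge to $\hat x$.

*Proof.* By uniform continuity, each scaled increment is at most $\frac14+M(x_j-x_{j-1})$ in absolute value, for some random finite $M$. So $\mathcal B\to-\infty$ as $k\to\infty$, and a maximizer exists by compactness. Reducing a profile that is not reduced raises its value by at least $1$.

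Uniqueness is clear for $\tau=0$. For $\tau>0$ we use [15, Lemma 2.6]: a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer. This applies to the space of reduced profiles. The last claim follows by compactness. ∎

**Theorem 2.** Fix $\beta>1$ and $L\ge3$, and let $n,K\to\infty$ with $K/K_*\to\tau\in[0,\infty)$. The free networks and the Brownian motions can be realized on one probability space so that the following holds. For every $\eta>0$, with high probability the configuration $\eta$-follows a mosaic with $\hat k$ domains, with patterns $\hat\mu_j$, and with $|t_j/K-\hat x_j|\le\eta$ for all $j$.

*Proof.* Let $\delta=\delta_n\to0$ so slowly that the standing assumptions hold and that $\mathbb P(\Omega^c)\to0$, $\epsilon n\to\infty$ and $T+\delta^{-6}=o(K)$.

Lemmas 3 and 6 and the ordinary central limit theorem give the finite-dimensional limits of the process $x\mapsto(X_\mu(0,\lfloor xK\rfloor))_\mu$. For $\tau=0$, use (3.1) instead. Lemmas 3 and 5 give tightness. Hence the process converges in law to the continuous process
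$$\sqrt{\frac\tau{2\log L}}\Big(B_\mu+\frac{B_0}{\sqrt{L-2}}\Big)_\mu,$$
where $B_0$ is a further independent Brownian motion. By Skorokhod's theorem we may assume that the convergence is uniform, almost surely.

On $\Omega$, condition (2.5) then holds for large $n$ with a random finite $M\ge\hat k$. The term $B_0$ contributes equally to all mosaics. Apply Proposition 1, taking for $\pi'$ the discretized maximizer with signs $+$. Since $D(\pi)\ge k-1$ and $k\le CM$, the rescaled profile of $\pi$ has value at least $\max\mathcal B-o(1)$. Lemma 7 concludes. ∎

**Remark 3.** The probability that $\hat k=1$ tends to $1$ as $\tau\to0$, because the Brownian sum is bounded by a random multiple of $k$. It tends to $0$ as $\tau\to\infty$. Indeed, each $B_\nu-B_\mu$ with $\nu\ne\mu$ takes positive values, so some profile with two domains has a larger Brownian sum than every profile with one.

**Theorem 3.** Let $\beta>1$, $\eta>0$ and $L\in\{1,2\}$. There is $c'=c'(\beta,\eta)>0$ such that, if $n,K\to\infty$ with $K\le e^{c'n}$, then with high probability the configuration $\eta$-follows a mosaic with one domain. In the cued network its well is $m_*e_1$.

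*Proof.* For $L=2$, exchanging the two coordinates of $z$ multiplies $\xi\cdot z$ by the sign $\xi^1\xi^2$. It therefore preserves every $\ell_p$, so $F_2=F_1$. Thus $X\equiv0$ for both values of $L$.

Apply Proposition 1 with $M=1$ and with the constant mosaic $m_*e_1$ as $\pi'$. It gives $D(\pi)\le C\delta$, and hence $D(\pi)=0$. Take $\delta$ small in terms of $\eta$, and $c'=c_\delta$. ∎

## 4 Conclusions

We determined the depth at which a deep Hopfield network with equal layers stops retrieving a single pattern at equilibrium, below the Curie temperature and at vanishing load. The obstruction is cross-talk, which favours different patterns in different parts of the chain. With two patterns its effect on the choice of pattern cancels exactly. A third pattern brings the depth scale down from exponential to quadratic in the width.

With many patterns the thresholds become sharp, and the cue is lost before the free network loses its coherence. Between $K_*$ and $(3+2\sqrt2)K_*$, the free network still retrieves one pattern throughout, but a cue at the first layer can no longer impose which one.

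Two questions remain open. The load bound $\alpha_0$ in Theorem 1 depends on the accuracy and on $\tau$, so we have not identified the exact constant at a fixed positive value of $L/n$. Our results also concern equilibrium only, and do not say how long a network prepared in one pattern takes to break into domains.
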